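# On the worst-case rate of progressive and iterative least square fitting with arbitrary memory and a given number of control points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MLSPIA method of Huang and Wang stores one previous step and converges at the rate $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of the collocation matrix. We allow any finite memory and any constant real scalar weights, chosen with full knowledge of the matrix, and write the infimum of the rates as $(\kappa_*-1)/(\kappa_*+1)$. For all $n\ge3$ and $\kappa>1$, we determine up to an absolute factor the worst value of $\kappa_*$ for normalized totally positive bases with $n$ control points and condition number at most $\kappa$. As $\kappa\to\infty$, it has order $(\log\kappa)^{2n-4}$ for fixed $n$, and it has order $\kappa$ exactly when $n$ is at least of order $\log^2\kappa$. If $n\to\infty$ and $\log^2\kappa/n\to t\in(0,\infty)$, the speed-up over MLSPIA that can always be achieved is asymptotically $16^{t/\pi^2}$. B-splines of every fixed positive degree, with suitable knots and parameters, show that this constant is sharp. For Bézier fitting of large degree $p$ with dense uniform parameters, longer memory gains a factor exponential in $p$ for curves, but at most $e^{O(\sqrt p)}$ for the tensor product iteration.

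## 1. Introduction

Fitting a curve or surface to a large point set in the least square sense is a basic task of geometric design. Once the basis and the parameters are fixed, the problem is governed by the collocation matrix $B$, which has one column for each control point. Let $\kappa$ be the ratio of its largest and smallest positive singular values.

The LSPIA method of Deng and Lin [1] has the optimal rate $(\kappa^2-1)/(\kappa^2+1)$. Huang and Wang [2] stored one previous step and obtained the MLSPIA method, with the rate $(\kappa-1)/(\kappa+1)$. This reduces the number of iterations from order $\kappa^2$ to order $\kappa$.

They point out that storage is cheap. They also compute their weights from the singular values of the given matrix, and the curves they display have only 20 to 50 control points. It is therefore natural to ask how much can be gained by storing more steps and tuning the weights to all the singular values. The usual optimality theorems do not answer this question. They require one set of weights to work on a whole interval of eigenvalues, whereas $n$ control points give at most $n$ eigenvalues.

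We consider all methods with finite memory and constant real scalar weights. Write the infimum of their rates on $B$ as $(\kappa_*-1)/(\kappa_*+1)$. Then $\kappa/\kappa_*$ measures the possible speed-up over MLSPIA. Our contributions are as follows.

- We determine the worst $\kappa_*$ for normalized totally positive (NTP) bases, up to an absolute factor, as a function of $n\ge3$ and $\kappa>1$ (Theorem 1). It is polylogarithmic in $\kappa$ for fixed $n$, a fractional power of $\kappa$ when $n$ is proportional to $\log\kappa$, and of order $\kappa$ once $n$ is of order $\log^2\kappa$.
- In the last regime we find the sharp constant. If $n\to\infty$ and $\log^2\kappa/n\to t\in(0,\infty)$, a speed-up of $16^{t/\pi^2}-o(1)$ is always possible. Some B-spline problems of each fixed positive degree permit asymptotically no more (Theorem 6).
- For each matrix with $\kappa\ge2$ and at least three distinct positive singular values, we determine $\log(\kappa/\kappa_*)$ up to an absolute factor by an explicit sum (Theorem 7). With dense uniform parameters, this separates Bézier curves from Bézier surfaces (Theorem 8).

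Section 2 reviews earlier work. Section 3 defines the methods and finds their worst-case rate. Section 4 compares them with MLSPIA, and Section 5 treats Bézier curves and surfaces.

## 2. Related work

With the weights recommended in [2], MLSPIA is Polyak's heavy-ball method [3] for the normal equations. The Chebyshev step sizes of Wu and Liu [4] give the same asymptotic rate. The lower bounds of Nemirovsky and Yudin [5] apply only while the number of steps is at most of the order of the dimension. To force order $\kappa$ steps, they need at least order $\kappa$ unknowns.

When the weights must work for a whole spectral interval, longer memory does not help. Versions of this statement are due to Sarlette [6], Yi, Chai and Zhang [7], Ugrinovskii, Petersen and Shames [8], and Wu, Chen, Jovanović and Georgiou [9]. The last three papers use Tannenbaum's solution of the gain margin problem; see [10]. Lemma 2 below is that argument with a universal covering in place of a conformal map. We use it as a tool and claim no novelty for it.

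For memory $s$, Arjevani, Shalev-Shwartz and Shamir [11] proved a lower bound of order $\kappa^{2/(s+1)}$ that holds in fixed dimension. It becomes trivial as $s\to\infty$. They also gave a method of order $\kappa^{2/3}$ for spectra with a large gap, and [7] contains an example in which memory three helps. We know of no earlier determination of the worst case in terms of both $n$ and $\kappa$.

Our estimates use Grötzsch's method of cutting a domain into quadrilaterals [12]. Solynin [13] applied such decompositions to extremal problems for circular polygons. Geometric sequences of punctures are extremal in the work of Baernstein, Eremenko, Fryntov and Solynin [14] on hyperbolic metrics. The number 16 comes from the modular function, as it does for the complement of the roots of unity [15].

## 3. Methods with arbitrary memory and their convergence

Let $Q=[Q_1,\dots,Q_m]^T$ be the data, with parameters $0\le t_1<\dots<t_m\le1$. Let $B_1,\dots,B_n$ be an NTP basis with $n<m$, and put $B=(B_j(t_i))_{m\times n}$. A *method with memory $s$* updates the control points by

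$$
P^{k+1}=P^k+\Delta^k,\qquad 
\Delta^k=\sum_{j=1}^s a_j\Delta^{k-j}+\sum_{j=0}^s b_j\delta^{k-j},\qquad 
\delta^k=B^T(Q-BP^k). \tag{1}
$$

The real weights $a_j,b_j$ may depend on $B$ in any way, but not on $k$. The initial stored vectors lie in the range of $B^T$. LSPIA has $s=0$. MLSPIA has $s=1$, with $a_1=1-\omega$, $b_0=\gamma\upsilon$ and $b_1=(\omega-\gamma)\upsilon$ in the notation of [2].

Let $\Sigma$ be the set of positive eigenvalues of $B^TB$. The error component belonging to $\lambda\in\Sigma$ has the characteristic polynomial

$$
\chi_\lambda(z)=(z-1)A(z)+\lambda D(z),\qquad 
A(z)=z^s-\sum_{j=1}^s a_jz^{s-j},\qquad D(z)=\sum_{j=0}^s b_jz^{s-j}. \tag{2}
$$

The *rate* of (1) is the largest modulus of a root of these polynomials. Let $\rho_*$ be its infimum over all $s$ and all weights, and set

$$
\kappa_*=\frac{1+\rho_*}{1-\rho_*},\qquad \kappa=\sqrt{\frac{\max\Sigma}{\min\Sigma}},\qquad L=\log\kappa .
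$$

For large $\kappa_*$, the rate $\rho_*$ means about $\kappa_*/2$ steps for each factor $e$ in the error. These definitions make sense for any nonempty finite set $\Sigma\subset(0,\infty)$. The number $\kappa_*$ is unchanged by scaling $\Sigma$, and it does not decrease when points are added. MLSPIA shows that $1\le\kappa_*\le\kappa$.

Let $\mathcal W(n,\kappa)$ be the supremum of $\kappa_*(B)$ over all NTP collocation matrices with $n$ columns and condition number at most $\kappa$. Throughout, $C,C_1,C_2$ denote positive absolute constants, and

$$\beta=\frac{\log16}{\pi^2}.$$

**Theorem 1.** *For all $n\ge3$ and $\kappa>1$,*

$$
\frac1C\le \mathcal W(n,\kappa)\,\exp\left[-(n-2)\,\Lambda\!\left(\frac{\log\kappa}{n-2}\right)\right]\le4 .
$$

*Here $\Lambda$ is the nondecreasing concave function defined in (8). It satisfies $0<\Lambda(h)<h$ for $h>0$, and*

$$
\Lambda(h)=h-\beta h^2+o(h^2)\quad(h\to0),\qquad \Lambda(h)=2\log h+O(1)\quad(h\to\infty). \tag{3}
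$$

For the proof, we represent $\Sigma$ by a hyperbolic polygon.

### 3.1. Spectra and ideal polygons

Write $\zeta=x+iy$. Give the strip $\mathbb S=\{|y|<\pi/2\}$ its hyperbolic metric $|d\zeta|/\cos y$. The map $\tanh(\zeta/2)$ takes it onto the unit disc $\mathbb D$. Let $S=\{0<y<\pi/2\}$.

For an open interval $T\ne\mathbb R$, the *cap* with *base* $T$ is the closed hyperbolic half-plane whose ideal boundary is the closure of $T+i\pi/2$. The caps over $(-\tau/2,\tau/2)$ and $(-\infty,0)$ are, respectively,

$$
\left\{\sin y\ge\frac{\cosh x}{\cosh(\tau/2)}\right\}\qquad\text{and}\qquad\{\sin y\ge e^{x}\}. \tag{4}
$$

All other caps are obtained by translation and reflection. A cap lies over its base and increases with its base.

Take $d>0$ and points $x_1<\dots<x_M$, where $M\ge1$. These points divide $\mathbb R$ into bases $T_0,\dots,T_M$. Removing their caps from $S$ leaves an ideal polygon $\Pi$ with the $M+2$ vertices $\pm\infty$ and $x_j+i\pi/2$.

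Map $\Pi$ conformally onto the upper half-plane by $\varphi$, with $\varphi(0)=\infty$ and $\varphi(d)=0$. The segment $(0,d)$ goes to the negative axis, and the vertices go to a set $\Sigma$ of $M+2$ positive numbers. By repeated reflection, $\varphi$ extends to the universal covering $\mathbb S\to\widehat{\mathbb C}\setminus\Sigma$. This is the classical construction used for the modular function [12, 16].

Every finite $\Sigma\subset(0,\infty)$ with at least three points arises in this way. Indeed, conjugation is a hyperbolic isometry of $\widehat{\mathbb C}\setminus\Sigma$, so the real arcs between the punctures are geodesics. The upper half-plane therefore lifts to an ideal polygon. Move the side corresponding to the arc through $\infty$ to $\mathbb R$, with the polygon above it and the preimage of $\infty$ at $0$.

**Lemma 2.** *In this representation, $\kappa_*(\Sigma)=e^d$. Moreover, $\kappa_*$ is lower semicontinuous on the sets with a fixed number $n\ge3$ of points.*

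**Proof.** Put $\rho_0=\tanh(d/2)$. Suppose that (1) has rate at most $\rho\in(0,1)$. Then $D(1)\ne0$. Set $F(z)=-(z-1)A(z)/D(z)$ and $f(w)=F(\rho/w)$. The function $f$ is meromorphic in $\mathbb D$, commutes with conjugation and omits $\Sigma$. It satisfies $f(0)=\infty$ and $f(\rho)=0$.

Lift $f$ to $\tilde f:\mathbb D\to\mathbb S$ with $\tilde f(0)=0$. The path $f([0,\rho])$ stays in the real arc $\varphi(\mathbb R)$, so $\tilde f(\rho)=d$. Schwarz's lemma for $\tanh(\tilde f/2)$ gives $\rho_0\le\rho$.

Conversely, fix $\lambda_0\in\Sigma$ and $r\in(\rho_0,1)$. The function

$$G(w)=\frac{\lambda_0}{\lambda_0-\varphi(2\operatorname{artanh}w)}$$

is holomorphic in $\mathbb D$ and has real Taylor coefficients. It satisfies $G(0)=0$ and $G(\rho_0)=1$, and it omits $\lambda_0/(\lambda_0-\lambda)$ for each $\lambda\in\Sigma\setminus\{\lambda_0\}$. Let $G_1$ be a Taylor polynomial of sufficiently high degree $s+1$, divided by its value at $\rho_0$. It has the same properties on $|w|\le r$. The polynomials

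$$z^{s+1}\left[1-(1-\lambda/\lambda_0)\,G_1(\rho_0/z)\right]$$

have the form (2). For $\lambda\in\Sigma$, their roots have modulus at most $\rho_0/r$. Letting $r\to1$ gives $\rho_*=\rho_0$, that is, $\kappa_*=e^d$.

Finally, let $\Sigma_j\to\Sigma$ and $\rho_*(\Sigma_j)\to\rho<1$. The maps $\varphi_j(2\operatorname{artanh}w)$ omit three points with distinct limits, so they form a normal family. A limit $f$ commutes with conjugation and has $f(0)=\infty$ and $f(\rho)=0$. It is therefore nonconstant, and it omits $\Sigma$ by Hurwitz's theorem. The lifting argument gives $\rho\ge\rho_0$. ∎

We next express $L$ in terms of the polygon. For continuous functions with square-integrable gradient, define the conformally invariant *energy*

$$\mathcal E(u)=\frac\pi2\iint|\nabla u|^2 .$$

On a rectangle of height $\pi/2$, the least energy of a function equal to $1$ on the bottom and $0$ on the top is the width.

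Let $c(L)$ be the least energy in the upper half-plane of a function equal to $1$ on $(-\infty,0]$ and $0$ on $[1,e^{2L}]$. Put $c(0)=0$. Let $K$ be the complete elliptic integral of the first kind, and let $r=e^{-L}$. The standard formulas for the Grötzsch modulus [17, Chapter 5] are

$$
c(L)=\frac{\pi K(\sqrt{1-r^2})}{2K(r)},\qquad c'(L)=\frac{\pi^2}{4(1-r^2)K(r)^2},\qquad \lim_{L\to\infty}\bigl(c(L)-L\bigr)=\log4 .
$$

Since $\pi/2\le K(r)\le\pi/(2\sqrt{1-r^2})$, they give

$$
1\le c'(L)\le\frac1{1-e^{-2L}},\qquad L\le c(L)\le L+\log4 . \tag{5}
$$

Transplanting by $\varphi$ and extending by zero, we obtain

$$
c(L)=\min\{\mathcal E(u):\ u\text{ is defined on }S,\ u=1\text{ on }[0,d],\ u=0\text{ on all caps}\}. \tag{6}
$$

The map $e^{2\zeta}$ and the substitution $u\mapsto1-u$ show that $c(d)$ is the least energy on $S$ of a function equal to $1$ on $[0,d]$ and $0$ on the line $y=\pi/2$. Call the minimizer $V_d$. Its even extension is bounded and harmonic in $\mathbb S\setminus[0,d]$, and

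$$
V_d\le g_d:=e^{-\operatorname{dist}(x,[0,d])}\cos y . \tag{7}
$$

This follows from the maximum principle, since $g_d$ is the minimum of the superharmonic functions $e^x\cos y$, $\cos y$ and $e^{d-x}\cos y$.

### 3.2. The energy of one cell

Let $q(\tau)$ be the least energy in the column $(-\tau/2,\tau/2)\times(0,\pi/2)$ of a function equal to $1$ on the bottom and $0$ on the cap over $(-\tau/2,\tau/2)$. We call the column with this cap removed a *cell*. Define

$$
\Lambda(h)=\sup\Big\{\sum\alpha_i\tau_i:\ \tau_i>0,\ \alpha_i\ge0,\ \sum\alpha_i=1,\ \sum\alpha_iq(\tau_i)\le h\Big\}, \tag{8}
$$

where the sums are finite. Put $q(0)=\Lambda(0)=0$.

The function $\Lambda$ is nondecreasing and concave, and $\Lambda(q(\tau))\ge\tau$. Two terms suffice in (8), because for fixed $\tau_i$ it is a linear program with two constraints besides nonnegativity.

We also need a test function for the unbounded bases. For $a\ge0$, define on $S\cap\{x\le0\}$

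$$
U_a(\zeta)=\bigl(1-\operatorname{dist}(e^{-\bar\zeta},[0,e^a])\bigr)_+ .
$$

It equals $1$ on $[-a,0]$. By (4), it vanishes on the cap over $(-\infty,0)$. In the variable $e^{-\bar\zeta}$, its gradient has length at most $1$ and its support has area at most $e^a+1$. Hence

$$
\mathcal E(U_a)\le\tfrac\pi2(e^a+1). \tag{9}
$$

**Lemma 3.** *For all $\tau>0$,*

$$2\sinh(\tau/2)\le q(\tau)\le2\pi e^{\tau/2},$$

*and $q(\tau)=\tau+\beta\tau^2+o(\tau^2)$ as $\tau\to0$. The function $\Lambda$ is $1$-Lipschitz and has the properties stated in Theorem 1.*

**Proof.** The height of the cell at $x$ is

$$y(x)=\arcsin\frac{\cosh x}{\cosh(\tau/2)}\le\frac\pi2\,\frac{\cosh x}{\cosh(\tau/2)}.$$

The Cauchy–Schwarz inequality on vertical segments gives

$$
q(\tau)\ge\frac\pi2\int_{-\tau/2}^{\tau/2}\frac{dx}{y(x)}\ge\cosh\frac\tau2\int_{-\tau/2}^{\tau/2}\frac{dx}{\cosh^2x}=2\sinh\frac\tau2 .
$$

For the upper bound, use a translate of $U_{\tau/2}$ on the right half of the column and its mirror image on the left half.

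Now let $\tau\to0$. Turn the cell upside down and enlarge it by the factor $1/\tau$. It becomes the part of $\{0<\operatorname{Re}z<1\}$ between a graph and the line $\operatorname{Im}z=H$, where $H=\pi/(2\tau)$. Since

$$\cos^2y(x)=\frac{\sinh(\tau/2-x)\sinh(\tau/2+x)}{\cosh^2(\tau/2)},$$

the graph converges uniformly to the upper semicircle with diameter $[0,1]$.

Let $\xi(z)$ map the ideal triangle with vertices $0,1,\infty$ onto the half-strip $\{0<\operatorname{Re}\xi<1,\ \operatorname{Im}\xi>0\}$, fixing the vertices. Then $1/\cos^2(\pi\xi(z)/2)$ is the modular lambda function, which is asymptotic to $16e^{i\pi z}$ as $\operatorname{Im}z\to\infty$ [16]. Therefore

$$\operatorname{Im}\xi=\operatorname{Im}z-\frac{\log4}{\pi}+o(1).$$

By monotonicity of the least energy, its value between the semicircle and the line $\operatorname{Im}z=H$ is

$$
\frac{\pi/2}{H-\pi^{-1}\log4+o(1)}=\tau+\beta\tau^2+o(\tau^2).
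$$

Our graph lies between two vertical translates of the semicircle by $o(1)$. Hence $q(\tau)$ has the same expansion.

Since $q(\tau)\to0$ as $\tau\to0$, we have $\Lambda(h)>0$ for $h>0$. The bounds on $q$ and the convexity of $\sinh$ give

$$2\log\frac h{2\pi}\le\Lambda(h)\le2\operatorname{arsinh}\frac h2<h .$$

This proves the second part of (3). With concavity, it also proves the Lipschitz bound.

For $\beta'>\beta$ and small $h$, the single value $\tau=h-\beta'h^2$ is allowed in (8). Thus $\Lambda(h)\ge h-\beta'h^2$.

For $0<\beta'<\beta$, choose $\eta>0$ such that $q(\tau)-\tau\ge\beta'\tau^2$ when $\tau\le\eta$. When $\tau>\eta$, we have $q(\tau)-\tau\ge\eta^2\tau/24$. Hence, for small $h$,

$$q(\tau)-\tau\ge\beta'(2h\tau-h^2)\qquad\text{for all }\tau>0.$$

Averaging gives

$$\Lambda(h)\le\frac{h+\beta'h^2}{1+2\beta'h}=h-\beta'h^2+O(h^3).$$

This proves the first part of (3). ∎

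**Lemma 4.** *If $\Sigma$ has $M+2$ points, $M\ge1$, and $0\le2X<d$, then*

$$
d\le2X+M\Lambda\!\left(\frac{c(L)-c(2X)}M\right).
$$

**Proof.** Let $u$ be the minimizer in (6). Reflect its restriction to $\{x<X\}$ in the line $x=X$. The result is admissible for $c(2X)$, so this restriction has energy at least $c(2X)/2$. The same holds on $\{x>d-X\}$.

Put $T_i'=T_i\cap(X,d-X)$. For $0<i<M$, set $\tau_i=|T_i'|$ and $\alpha_i=1$. The cap over $T_i$ contains the cap over $T_i'$. Thus the energy of $u$ over $T_i'$ is at least $q(\tau_i)$.

For $i=0,M$, set $\tau_i=2|T_i'|$ and $\alpha_i=1/2$. The unbounded interval $T_i$ contains an interval of which $T_i'$ is one half. By reflection, the energy over $T_i'$ is at least $q(\tau_i)/2$.

We now have

$$\sum\alpha_i=M,\qquad\sum\alpha_i\tau_i=d-2X,\qquad\sum\alpha_iq(\tau_i)\le c(L)-c(2X).$$

Apply $\tau_i\le\Lambda(q(\tau_i))$ and Jensen's inequality. ∎

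### 3.3. Realization by B-splines and proof of the theorem

**Lemma 5.** *Let $\Sigma=\{\lambda_1<\dots<\lambda_n\}\subset(0,\infty)$, with $n\ge3$, and let $\varepsilon>0$. There is a collocation matrix $B$ of $n$ linear B-splines, of full column rank, such that*

$$|\kappa(B)-\kappa(\Sigma)|<\varepsilon,\qquad\kappa_*(B)>\kappa_*(\Sigma)-\varepsilon .$$

*For each $p\ge1$ there is $R_p$ such that the same holds for B-splines of degree $p$ with simple interior knots, provided that $n=(p+1)k$ and $\lambda_{i+k}\ge R_p\lambda_i$ for $1\le i\le n-k$.*

**Proof.** First allow multiple knots and positive weights on the parameters. For linear B-splines, put the weight $\lambda_i$ at the $i$th distinct knot. The weighted normal matrix is $\operatorname{diag}(\lambda_i)$.

For degree $p$, we use a fixed-point argument familiar from inverse eigenvalue problems [18]. Let $B_0$ be the invertible Bernstein collocation matrix at $p+1$ distinct points of $(0,1)$. For $y\in\mathbb R^{p+1}$, let $\Phi(y)$ list in increasing order the logarithms of the eigenvalues of $B_0^T\operatorname{diag}(e^{y_j})B_0$.

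By Ostrowski's theorem [19, Theorem 4.5.9], congruence by $B_0$ multiplies each ordered eigenvalue by a number between the extreme eigenvalues of $B_0^TB_0$. Thus $\|\Phi(y)-y\|_\infty\le A_p$ for all nondecreasing $y$, with a constant $A_p$.

Suppose that the consecutive differences of $y^*$ are at least $2A_p$. Then the continuous map $y\mapsto y^*+y-\Phi(y)$ takes the cube $\|y-y^*\|_\infty\le A_p$ into itself. Brouwer's theorem gives $y$ with $\Phi(y)=y^*$.

Put $R_p=e^{2A_p}$, and take $k$ knot intervals with all knots of multiplicity $p+1$. The weighted normal matrix is block diagonal. By the preceding argument, its $i$th block can be given the eigenvalues $\lambda_i,\lambda_{i+k},\dots,\lambda_{i+pk}$.

In both cases, approximate the weights by rational numbers. Replace them by large integer multiplicities in the same proportions. Then separate the repeated parameters and the repeated interior knots slightly. The matrix entries change continuously, because no parameter lies at a multiple interior knot. After scaling, the eigenvalues of $B^TB$ are as close to $\Sigma$ as we wish. Lemma 2 completes the proof. ∎

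**Proof of Theorem 1.** Put $M=n-2$ and $L=\log\kappa$.

*Upper bound.* Enlarge the spectrum of a given matrix to a set of $n$ points with condition number $\kappa$. Lemma 4 with $X=0$, the Lipschitz bound and (5) give

$$d\le M\Lambda(c(L)/M)\le M\Lambda(L/M)+\log4 .$$

Now apply Lemma 2.

*Lower bound.* Let $C_1$ be an absolute constant, fixed below. Equal clusters of parameters at the knots of linear B-splines show that the class defining $\mathcal W$ is nonempty. If $L\le C_1$, the claim follows from $\kappa_*\ge1$ and $\Lambda(h)\le h$.

Otherwise put $h=(L-C_1)/M$. Choose $\tau_1,\tau_2>0$ and $\alpha\in[0,1]$ such that

$$
\alpha q(\tau_1)+(1-\alpha)q(\tau_2)\le h,\qquad \alpha\tau_1+(1-\alpha)\tau_2\ge\Lambda(h)-1/M .
$$

Write $\alpha M=j+\alpha'$, where $j\in\{0,\dots,M-1\}$ and $\alpha'\in[0,1]$. Set

$$\bar\tau=\alpha'\tau_1+(1-\alpha')\tau_2,\qquad a=\max\{1,\ \bar\tau/2-\log\pi\}.$$

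Build a polygon with $x_1=a$, followed by $j$ bases of length $\tau_1$ and $M-1-j$ bases of length $\tau_2$. Put $d=x_M+a$. Then

$$
d\ge M\Lambda(h)-1-2\log\pi\ge M\Lambda(L/M)-C_1-1-2\log\pi . \tag{10}
$$

Define $u$ by the cell minimizers over the bounded bases, and by copies of $U_a$ over the two unbounded ones. By (9) and Lemma 3, the two copies have total energy at most

$$
\pi(e^a+1)\le2\sinh(\bar\tau/2)+C\le\alpha'q(\tau_1)+(1-\alpha')q(\tau_2)+C .
$$

The pieces of $u$ therefore have total energy at most $Mh+C$.

Minimizers in equal neighbouring cells agree on their common edge by symmetry. So $u$ can jump only on the lines $x=x_1$, $x=x_{j+1}$ and $x=x_M$. Let $r(x)$ be the distance to these lines, and let $g(y)=(1-3y)_+$. Replace $u$ by

$$\tilde u=\operatorname{median}\{g-r,\ u,\ g+r\}.$$

This function is continuous and equals $1$ on $[0,d]$. It agrees with $u$ where $r\ge1$. Where $r<1$, all caps lie in $\{\sin y\ge e^{-1}\}$ by (4), and $g=0$ on that set. Hence $\tilde u$ vanishes on the caps.

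The function has been changed on a set of bounded area, and there $|\nabla\tilde u|^2\le10$ almost everywhere. Thus $\mathcal E(\tilde u)<Mh+C_1=L$ for a suitable absolute $C_1$. By (5) and (6), the spectrum of this polygon has condition number less than $\kappa$. Lemmas 2 and 5, together with (10), prove the lower bound. ∎

**Remark 1.** As $\kappa\to\infty$, Theorem 1 gives three regimes.

- For fixed $n\ge3$, $\mathcal W(n,\kappa)$ has order $(\log\kappa)^{2n-4}$.
- If $(\log\kappa)/n\to h\in(0,\infty)$, then $\mathcal W(n,\kappa)=\kappa^{\Lambda(h)/h+o(1)}$, with $0<\Lambda(h)/h<1$.
- The ratio $\kappa/\mathcal W(n,\kappa)$ stays bounded if and only if $(\log^2\kappa)/n$ does.

For the last statement, note that $h-\Lambda(h)$ is comparable to $\min\{h,h^2\}$. Hence $L-M\Lambda(L/M)$ is comparable to $\min\{L,L^2/M\}$.

## 4. The comparison with the MLSPIA method

We first find the exact speed-up at the threshold.

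**Theorem 6.** *Let $0<t<\infty$.*

1) *If $B^{(n)}$ has $n$ columns, $n\to\infty$ and $\log^2\kappa(B^{(n)})/n\to t$, then*

$$\liminf\frac{\kappa(B^{(n)})}{\kappa_*(B^{(n)})}\ge16^{t/\pi^2}.$$

2) *For each $p\ge1$ there is such a sequence, with $n$ running through the large multiples of $p+1$, for which the ratio tends to $16^{t/\pi^2}$. Its members are collocation matrices of full column rank for B-splines of degree $p$ with simple interior knots.*

**Proof.** 1) Add points between the extreme eigenvalues until $\Sigma$ has $n=M+2$ points. Fix $X>0$, and put

$$\varepsilon_X=\log4+2X-c(2X),\qquad Y=L-2X+\varepsilon_X .$$

Then $c(L)-c(2X)\le Y$, $Y/M\to0$ and $Y^2/M\to t$. If $d>2X$, Lemma 4 and (3) give

$$d\le2X+M\Lambda(Y/M)=L+\varepsilon_X-\beta t+o(1).$$

The same bound holds for large $n$ if $d\le2X$, because $L\to\infty$. Since $\varepsilon_X\to0$ as $X\to\infty$, we obtain $\liminf(L-d)\ge\beta t$.

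2) Put $\tau=\sqrt{t/n}$, $q=q(\tau)$, $J'=\lceil n^{3/4}\rceil$ and $J=n-3-2J'$. Take the polygon with finite vertices over $j\tau$ for $-J'\le j\le J+J'$. It has $n$ vertices in all. Let $d=J\tau$.

Map each cell conformally onto a rectangle of width $q$ and height $\pi/2$, with corners going to corners. By symmetry, these maps join to a conformal map $\Psi$ of the union of the cells onto

$$(-J'q,(J+J')q)\times(0,\pi/2),$$

with $\Psi([0,d])=[0,Jq]$.

Let $\eta=e^{-J'q}\le\exp(-\sqrt t\,n^{1/4})$. By (7), the function

$$\frac{(V_{Jq}\circ\Psi-\eta)_+}{1-\eta}$$

vanishes on the two outer vertical edges. Extended by zero, it is admissible in (6). Since $c(Jq)=O(\sqrt n)$, we get

$$c(L)\le(1-\eta)^{-2}c(Jq)=c(Jq)+o(1).$$

By (5) and Lemma 3,

$$d\le L\le Jq+o(1)=d+\beta t+o(1).$$

In particular, $L^2/n\to t$.

It remains to check the hypothesis of Lemma 5. Put $k=n/(p+1)$. The interval $[\lambda_i,\lambda_{i+k}]$ corresponds to $k$ consecutive sides of $\Pi$. At least $k-2J'-2$ of them lie over $[0,d]$. A function on $\Pi$ equal to $1$ on $[0,d]$ and $0$ on these $k$ sides has energy at least $q$ in each such cell. Therefore

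$$c\Bigl(\tfrac12\log(\lambda_{i+k}/\lambda_i)\Bigr)\ge(k-2J'-2)q\to\infty$$

uniformly in $i$.

Lemma 5 now gives B-spline matrices with $\log\kappa=L+o(1)$ and $\log\kappa_*\ge d-o(1)$. Together with 1), this proves 2). ∎

**Remark 2.** The parameters in these examples are strongly clustered, and so are the knots. Section 5 gives examples with uniform parameters.

We now turn to an individual matrix. Let $\sigma_1>\dots>\sigma_N$ be its distinct positive singular values. Put $\theta(h)=\min\{h,h^2\}$ and

$$
\ell_i=\frac{\pi}{2K(1/\kappa)}\int_{\sigma_{i+1}}^{\sigma_i}\frac{\sigma_1\,d\sigma}{\sqrt{(\sigma_1^2-\sigma^2)(\sigma^2-\sigma_N^2)}},
$$

$$
\Theta=\sum_{i=1}^{N-1}\theta(\ell_i),\qquad \Theta_0=\sum_{i=1}^{N-1}\theta\Bigl(\log\frac{\sigma_i}{\sigma_{i+1}}\Bigr).
$$

**Theorem 7.** *If $N\ge3$ and $\kappa\ge2$, then*

$$
\frac{\Theta}{16\pi}\le\log\frac{\kappa}{\kappa_*}\le C\,\Theta,\qquad\text{and}\qquad\frac34\Theta_0\le\Theta\le\Theta_0+4 .
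$$

**Proof.** Compose $\varphi$ with the Schwarz–Christoffel map whose corners are $0,\sigma_N^2,\sigma_1^2,\infty$. This takes $\Pi$ onto the rectangle $R=(0,c(L))\times(0,\pi/2)$. The segment $[0,d]$ goes to the bottom, and the rest of $\mathbb R$ goes to the vertical sides. The other sides of $\Pi$ go to consecutive segments of the top, with lengths $\ell_i$. Number the caps accordingly, and put

$$I=c(L)-c(d).$$

By (5), $I\ge L-d=\log(\kappa/\kappa_*)$.

*Lower bound.* Use coordinates $(x,y)$ in $R$. Let $r_i(x)$ be the distance from $x$ to the complement of the $i$th segment, and set

$$\psi_i=\bigl(\min\{1,r_i(x)\}-(\pi/2-y)\bigr)_+ .$$

The supports have disjoint interiors, and $|\nabla\psi_i|^2\le2$. The area $A_i$ of the $i$th support equals $\int\psi_i(x,\pi/2)\,dx$. It is $\ell_i^2/4$ if $\ell_i\le2$ and $\ell_i-1$ otherwise, so $A_i\ge\theta(\ell_i)/4$.

On $\Pi$, take the transplant of $1-2y/\pi+\varepsilon\sum\psi_i$. The mirror image of $\Pi$ in its $i$th side lies in the $i$th cap. On it, take the mirror image of $\varepsilon\psi_i$. Extend by zero to the rest of $S$. This function is admissible for $c(d)$, so

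$$c(d)\le c(L)-(2\varepsilon-2\pi\varepsilon^2)\sum A_i .$$

The choice $\varepsilon=1/(2\pi)$ gives $I\ge\Theta/(8\pi)$.

If $d\ge L/2$, then $c'\le2$ on $[d,L]$, and so $L-d\ge I/2$. If $d<L/2$, then $L-d>L/2\ge c(L)/6\ge\Theta/6$. This proves the lower bound.

*Upper bound.* Let $v$ be the transplant of $V_d|_\Pi$ to $R$. It is harmonic, equals $1$ on the bottom, and has zero normal derivative on the vertical sides. Hence $\int v(x,y)\,dx$ is affine in $y$. Its slope is minus the total flux of $V_d$, that is, $-2c(d)/\pi$.

Let $\mu_i\le1$ be the supremum of $V_d$ on the $i$th cap. Evaluating the affine function at $y=\pi/2$ gives

$$
I=\int_0^{c(L)}v(x,\pi/2)\,dx\le\sum\ell_i\mu_i . \tag{11}
$$

The Cauchy–Schwarz inequality on vertical segments gives

$$\mathcal E(v)\ge\int_0^{c(L)}\bigl(1-v(x,\pi/2)\bigr)^2dx\ge c(L)-2I .$$

Since $\mathcal E(V_d)=c(L)-I$, the total energy of $V_d$ on the caps is at most $I$. We claim that

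$$
\sum\mu_i^2\le C_2I . \tag{12}
$$

Return to the coordinates of $S$. Let $e_i$ be the distance from the base of the $i$th cap to $[0,d]$. Let $\tau_i'$ be the minimum of $1$ and the length of this base. By (4), $\cos y\le\tau_i'$ on the cap. Hence (7) gives

$$\mu_i\le\tau_i'\exp(-e_i).$$

Choose a subinterval $T_i'$ of the base with length $\tau_i'$, all of whose points are within $e_i+1$ of $[0,d]$.

If $d<1/4$, then

$$\sum\mu_i^2\le\sum\mu_i\le e\int_{\mathbb R}e^{-\operatorname{dist}(x,[0,d])}dx<7,$$

while $I\ge\log2-1/4$. So (12) holds in this case.

Suppose that $d\ge1/4$. In the variable $w=\tanh(\zeta/2)$, the function $V_{1/4}$ is positive and superharmonic in $\mathbb D$. It has a positive minimum on $|w|\le1/2$. Comparison with $\log(1/|w|)$ on $1/2\le|w|<1$ then gives

$$
C\,V_{1/4}\ge1-|w|^2=\frac{2\cos y}{\cosh x+\cos y}\ge e^{-|x|}\cos y .
$$

Also $V_d(\zeta)\ge V_{1/4}(\zeta-a)$ for $0\le a\le d-1/4$. It follows that $V_d\ge g_d/C$, with a new absolute constant.

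By (4), the $i$th cap contains the rectangle of depth $\tau_i'/4$ adjacent to the line $y=\pi/2$ over the middle half of $T_i'$. Here we use $\cos r\cosh2r\ge\cosh r$ for $0\le r\le1/4$. Along each vertical segment of this rectangle, $V_d$ changes by at least $\tau_i'\exp(-e_i)/C$. Its energy on the cap is therefore at least $\mu_i^2/C$. Summing proves (12).

If $\ell_i\le1$, then $\ell_i\mu_i\le\mu_i^2/(2C_2)+C_2\ell_i^2/2$. If $\ell_i>1$, we use $\ell_i\mu_i\le\ell_i$. Thus (11) and (12) give $I\le I/2+C\Theta$, which proves the upper bound.

*Comparison with $\Theta_0$.* Put $h_i=\log(\sigma_i/\sigma_{i+1})$ and $\nu=\pi/(2K(1/\kappa))$. Then $\sqrt{1-\kappa^{-2}}\le\nu\le1$. The integrand defining $\ell_i$ is at least $1/\sigma$, so $\ell_i\ge\nu h_i$. This gives $\Theta\ge\nu^2\Theta_0\ge\frac34\Theta_0$. Moreover,

$$\sum(\ell_i-\nu h_i)=c(L)-\nu L\le\log4+Le^{-2L}<2 .$$

Since $\theta$ is increasing and $2$-Lipschitz, $\Theta\le\Theta_0+4$. ∎

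## 5. Bézier curves and tensor product surfaces

The MLSPIA method for surfaces is (1) with $B$ replaced by the Kronecker product of two collocation matrices [2, Section 5]. Taking products of singular values can fill the gaps measured by Theorem 7. For the Bernstein basis, this removes the exponential gain.

**Theorem 8.** *Let $B$ be the collocation matrix of the Bernstein basis of degree $p$ at $t_i=(i-1)/(m-1)$, $1\le i\le m$. For all sufficiently large $p$ and all $m\ge m_0(p)$, the following hold.*

1) *For curves, $\kappa(B)=2^{p+O(\log p)}$ and $\kappa_*(B)\le e^{-p/C}\kappa(B)$.*

2) *For surfaces, $\kappa(B\otimes B)=4^{p+O(\log p)}$ and $\kappa_*(B\otimes B)\ge e^{-C\sqrt p}\,\kappa(B\otimes B)$.*

**Proof.** As $m\to\infty$, the matrix $m^{-1}B^TB$ tends to the Bernstein Gram matrix. Its eigenvalues are known [20] to be

$$\frac{(p!)^2}{(2p+1)!}\binom{2p+1}k,\qquad 0\le k\le p .$$

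This gives both condition numbers.

The sum $\Theta_0$ is invariant under scaling. It is also continuous in the ordered list of singular values with multiplicities, since $\theta(0)=0$. By Theorem 7, it suffices to estimate $\Theta_0$ for the limit.

Put

$$x_k=\frac12\log\binom{2p+1}k,\qquad u_k=x_{k+1}-x_k=\frac12\log\frac{2p+1-k}{k+1}.$$

For $0\le k\le(p-1)/2$, we have $u_k\ge\frac12\log3$. Thus $\Theta_0\ge p/C$ for curves, which proves 1).

For surfaces, the logarithms of the singular values are $x_i+x_j$, $0\le i,j\le p$, up to a common shift. Their range is the union of the intervals $[2x_{k-1},2x_k]$, $1\le k\le p$. The $k$th interval has length at most $w_k=\log(4p/k)$. Direct subtraction gives

$$
\frac1{4k}\le u_{k-1}-u_k\le\frac1k\qquad(1\le k\le p). \tag{13}
$$

Let $p^{1/3}\le k\le p-4\sqrt p$, and put $J=\lceil\sqrt{6kw_k}\,\rceil$. Since $kw_k\le4p/e$, we have $J\le4\sqrt p\le p-k$. For large $p$, we also have $J\le k/2$.

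The numbers $y_j=x_{k+j}+x_{k-j}$, $0\le j\le J$, are among the logarithms above. For $0\le j<J$, (13) gives

$$
\frac{2j+1}{6k}\le y_j-y_{j+1}=\sum_{l=k-j}^{k+j}(u_{l-1}-u_l)\le\frac{4J}k .
$$

Hence $y_0=2x_k$ and $y_0-y_J\ge J^2/(6k)\ge w_k$. So every gap in $[2x_{k-1},2x_k]$ has length at most $4J/k$. This interval contributes at most

$$\frac{4Jw_k}{k}=O\bigl(w_k^{3/2}k^{-1/2}\bigr)$$

to $\Theta_0$. Moreover,

$$\sum_{k=1}^pw_k^{3/2}k^{-1/2}\le\sqrt p\int_0^1\frac{\log^{3/2}(4/r)}{\sqrt r}\,dr=O(\sqrt p).$$

Each remaining interval contributes at most its length. Their total is $O(p^{1/3}\log p)+O(\sqrt p)$. Thus $\Theta_0=O(\sqrt p)$, which proves 2). ∎

**Remark 3.** All our results concern the asymptotic rates of the methods (1) in exact arithmetic. We do not estimate transient growth or the cost of computing the weights. Preconditioners and weights that change from step to step lie outside this class. For example, conjugate gradients terminate after at most $n$ steps. Fitting a tensor product surface one direction at a time also lies outside it.

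## 6. Conclusions

We have determined, up to an absolute factor, how far longer memory with constant scalar weights can improve MLSPIA in the worst case over NTP bases with a given number of control points. With few control points, the dependence on $\kappa$ can always be reduced, down to a power of $\log\kappa$ when $n$ is fixed. Order $\log^2\kappa$ control points are necessary and sufficient to build a problem on which the gain stays bounded. At this threshold, the sharp asymptotic gain is $16^{t/\pi^2}$, where $t=\lim(\log^2\kappa)/n$. For densely and uniformly sampled Bézier surfaces, MLSPIA already has the best exponential order in the degree among these methods, while for Bézier curves it does not.
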